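# Rounds versus Work in Monte-Carlo Algorithms for the Union of Sets Problem

Claude

*Autonomous unpublished manuscript*

We determine, to within a constant factor, the cost of estimating the size of a union of $m$ sets when the sets are accessible only through their sizes, random samples and membership tests, and the tests must be submitted in $r$ batches. For all $m\ge16$ and $r\ge1$, relative error $\varepsilon\le 1/100$ and failure probability $\delta\le1/3$, the number of samples and tests needed is
$$\Theta\Big((m^{1/r}-1)\Big(\frac1r+\frac r{\ln m}\Big)\cdot\frac{m\ln(1/\delta)}{\varepsilon^2}\Big).$$
The two algorithms of Karp, Luby and Madras lie at the ends of this tradeoff. Their quadratic coverage algorithm is optimal for one batch. The linear cost of their self-adjusting algorithm can be reached with $O(\log m)$ batches, and cannot be reached with $o(\log m)$. Under the same restricted access, the lower bound holds for the probability of a monotone DNF formula with biased variables, and for unions of congruent boxes of polynomial dimension, even if samples are fully visible and arbitrary points may be tested. It does not apply to algorithms which read the formula.

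## 1. Introduction

Many enumeration and reliability problems ask for the size of a union $D=D_1\cup\dots\cup D_m$ of nonempty finite sets. We allow the elements to carry positive weights, in which case $|\cdot|$ denotes total weight. An $\varepsilon,\delta$ approximation algorithm must return, on every input, a number within $\varepsilon|D|$ of $|D|$ with probability at least $1-\delta$. As in Karp, Luby and Madras [KLM], the algorithm has three sources of information.

1. It is given $|D_1|,\dots,|D_m|$.
2. It may *draw* an element from any $D_i$, with probability proportional to weight.
3. It may *test* whether $s\in D_j$, for any $j$ and any point $s$ of the ambient space.

The *cost* of an algorithm is its worst-case number of draws and tests. An algorithm has $r$ *rounds* if it submits its tests in at most $r$ batches, each fixed before any of its answers is seen. Draws may be made at any time. Rounds matter when the sets are held on different machines, or when tests are evaluated in parallel.

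Two efficient algorithms are given in [KLM]. The coverage algorithm, which goes back to [KL], can be run in one round and costs $O(m^2\ln(1/\delta)/\varepsilon^2)$. The self-adjusting coverage algorithm costs only $O(m\ln(1/\delta)/\varepsilon^2)$, but it waits for each answer before choosing its next test. We ask how much of this waiting is necessary. Throughout, $m\ge16$, and
$$b=m^{1/r},\qquad \kappa=\kappa(m,r)=(b-1)\Big(\frac1r+\frac r{\ln m}\Big).$$
Since $\ln m\le r(b-1)\le m-1$, we have $1\le\kappa\le2m$.

**Tradeoff Theorem.** *Let $r\ge1$, $0<\varepsilon\le1/100$ and $0<\delta\le1/3$. The least cost of an $r$-round $\varepsilon,\delta$ approximation algorithm for the union of sets problem is $\Theta(\kappa m\ln(1/\delta)/\varepsilon^2)$. The implied constants are absolute.*

*Proof.* Combine the theorems of Sections 3 and 4. □

For fixed $r$ the cost is therefore $\Theta(m^{1+1/r}\ln(1/\delta)/\varepsilon^2)$. Also $\kappa\ge(b-1)/\ln b$, so $\kappa$ is bounded exactly when $r=\Omega(\log m)$. Between these extremes $\kappa$ can be of smaller order than $m^{1/r}$. For $r$ near $\sqrt{\ln m}$ it is smaller by a factor of order $\sqrt{\ln m}$.

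Rounds were introduced into this problem by Fu, Gu and Zhao [FGZ]. For fixed $\varepsilon$ and $\delta$, they obtain cost $m(\log m)^{O(1)}$ in $O(\log m)$ rounds and cost $O(m^{1+\xi})$ in $O(1/\xi)$ rounds. Their algorithms also tolerate inexact sizes and samplers, which we do not consider. The best earlier lower bound we know is $\Omega(m/\varepsilon^2)$ for constant $\delta$, due to Bringmann, Larsen, Nusser, Rotenberg and Wang [BLNRW]. It holds even for axis-parallel polygons in the plane, but it does not grow when rounds are limited. Our bound adds the dependence on $r$ and $\delta$, and its instances are DNF formulas.

Several ingredients are borrowed. Testing fewer samples more thoroughly in successive rounds is the plan of [FGZ], and our telescoping estimator has the form used in multilevel Monte-Carlo [Gi]. A variant of the coverage algorithm which scans the sets without repetition appears in [BHS]. Randomly shifted geometric sequences are standard in online bidding [CKNY]. A part shared by all the sets is used to dilute information in [BLNRW]. Lee and Valiant [LV] analyze adaptive experiments on many coins one coin at a time, and our lower bound follows that strategy.

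## 2. A Naive Batching Scheme

Let $|U|=\sum_i|D_i|$. We use the trial of the self-adjusting algorithm, modified so that no set is tested twice.

1. Pick $i$ with probability $|D_i|/|U|$ and draw $s$ from $D_i$.
2. List the other $m-1$ sets in random order.
3. Let $t$ be the position of the first listed set containing $s$. If there is none, let $t=m$.

If $s$ lies in $k$ sets, then $k-1$ random positions out of $m-1$ are *hits*, and so $E[t\mid s]=m/k$. Hence
$$M:=E[t]=m|D|/|U|,$$
and it is enough to estimate $M$. For real $x\ge0$ put
$$q(x)=\Pr[t>x],\qquad M(x)=E[\min(t,x)]=\int_0^xq(y)\,dy.$$
Then $M(1)=1$, $M(x)=M$ for $x\ge m$, and $M(x)/x$ is nonincreasing.

Because $t\le m$, about $m/(M\varepsilon^2)$ trials suffice for constant $\delta$. The obvious way to use $r$ rounds is to advance all unfinished trials to position $b^j$ in round $j$. This lengthens a trial by a factor of at most $b$.

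The scheme has two defects. First, the factor $b$ is not optimal. Second, the number of trials depends on the unknown $M$. The self-adjusting algorithm avoids the second difficulty by completing trials one after another, which we cannot do.

**Example 1.** Suppose the sets consist of a common core together with disjoint parts, each $1/m$ times as large as the core. Half of $D$ lies outside the core, yet only about one trial in $m$ goes there. With two rounds these trials can be identified first and examined afterwards. With one round they must be examined before they are identified. The instances of Section 4 create this difficulty at many scales at once.

## 3. The Batched Coverage Algorithm

We first describe a subroutine. It takes a budget $T$, checkpoints $1\le L_1<\dots<L_J$, and guesses $0<G_0\le\dots\le G_{J-1}$. The guess $G_{j-1}$ is not needed until round $j$ begins. The guesses will always be independent of the subroutine's own trials. Put $L_0=0$ and $N_j=\lceil T/G_{j-1}\rceil$.

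**BATCH.**

> Start $N_1$ independent trials, with values $t_1,t_2,\dots$
>
> In round $j=1,\dots,J$, consider the first $N_j$ trials. For each which has no hit so far, test all untested positions up to $L_j$.
>
> Output $\displaystyle Y=\sum_{j=1}^J\frac1{N_j}\sum_{\nu=1}^{N_j}\big(\min(t_\nu,L_j)-\min(t_\nu,L_{j-1})\big)$.

We may assume $r\le\log_2m$, so that $b\ge2$. For larger $r$ we use only $r_0=\lfloor\log_2m\rfloor$ rounds, which is enough because $\kappa(m,r_0)<8$. Set
$$\Delta=\tfrac12\min(r,\ln b),\qquad \beta=be^{\Delta/r}.$$

The algorithm repairs the first defect of Section 2 by shifting the checkpoints at random. It repairs the second by letting cheap auxiliary runs explore ahead of the main run and supply its guesses. All the runs below start in round 1 and use separate trials. The guess $G_0$ is 1. For $j\ge1$, $G_j$ is the maximum of 1 and the outputs of all scouts and pilots which have finished by the end of round $j$.

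**BATCHED COVERAGE ALGORITHM.**

> *Short scout.* Run BATCH with the single checkpoint $\beta^{r/2}$, guess 1 and budget $400\beta^{r/2}$.
>
> *Long scout.* Let $x_i=(2/3)^i\ln m$, $P_i=me^{-x_i}$ and $\rho_i=e^{x_i/4}$. Let $I\ge0$ be the first index with $x_I\le36\ln b$, and let $A_0=1$. For $i=1,\dots,I$ in succession, run BATCH with checkpoints $\min(\rho_i^j,P_i)$, $j=1,2,\dots$, ending at $P_i$. Use budget $200x_iP_i$ and all guesses equal to $A_{i-1}$, and call the result $A_i$. Output $A_I$.
>
> *Pilot $j$, for $1\le j<r$.* Run BATCH with checkpoints $\beta,\dots,\beta^j$, guesses $G_0,\dots,G_{j-1}$ and budget $400(r-j)^2\beta^j$.
>
> *Main run.* Choose $u$ uniformly in $[0,\Delta]$. Run BATCH with checkpoints $\beta^je^{-u}$, $1\le j\le r$, guesses $G_0,\dots,G_{r-1}$ and budget $200m/\varepsilon^2$. Multiply its output by $|U|/m$.

We execute $O(\ln(1/\delta))$ independent copies side by side and return the median. A copy is abandoned, with output 0, if its cost is about to exceed $C\kappa m/\varepsilon^2$, where $C$ is a suitable absolute constant.

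**Batched Coverage Algorithm Theorem.** *For $0<\varepsilon<1$ and $0<\delta\le1/3$, this is an $r$-round $\varepsilon,\delta$ approximation algorithm of cost $O(\kappa m\ln(1/\delta)/\varepsilon^2)$.*

*Proof.* See the Appendix. □

## 4. Hard Instances of the DNF Probability Problem

Let $F=C_1\vee\dots\vee C_m$, where each clause is a conjunction of unnegated variables. Suppose each of the $n$ variables is false with probability $\theta=1/W$, independently. Computing $\Pr[F]$ is a case of the DNF probability problem of [KLM, Section 6]. Here $D_i$ is the set of assignments satisfying $C_i$, weighted by their probabilities. A draw displays an entire assignment, and a test evaluates one clause on any assignment the algorithm chooses.

**Lower Bound Theorem.** *There is an absolute constant $c>0$ with the following property. Let $r,S\ge1$ be integers, $0<\varepsilon\le1/100$ and $0<\delta\le1/3$. There are integers $n$ and $W$, bounded by a fixed polynomial in $m,S,1/\varepsilon,1/\delta$, such that every $r$-round $\varepsilon,\delta$ approximation algorithm for $\Pr[F]$ of cost at most $S$ makes at least $c\kappa m\ln(1/\delta)/\varepsilon^2$ tests in the worst case. This holds even if all clauses have the same length.*

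*Proof.* See the Appendix. □

Taking $S=\lceil c\kappa m\ln(1/\delta)/\varepsilon^2\rceil$ gives the lower bound on cost, with $n$ polynomial in $m,1/\varepsilon,1/\delta$. Larger values of $S$ show that extra draws cannot replace tests.

We now describe the instances. Index the clauses by $\mathbb Z_m$. The *pattern* of a variable is the set of indices of the clauses which omit it. An assignment satisfies $C_i$ exactly when $i$ belongs to the pattern of every false variable.

A *block of order $k$* consists of $m$ variables with patterns $V+a$, $a\in\mathbb Z_m$, where $V$ is a uniformly random $k$-subset of $\mathbb Z_m$. Each clause omits exactly $k$ variables of the block. Different blocks are chosen independently.

Define a list of *scales* $\ell_1,\dots,\ell_H$ as follows.

- If $r^2\ge\ln m$, the scales are $1,2,4,\dots,2^{\lceil\log_2m\rceil}$, and $H\le3\ln m$.
- If $r^2<\ln m$, the scales are $1,b,\dots,b^{r-1}$, and $H=r$.

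Put $k_h=\lceil m/(16\ell_h)\rceil$ and $g=\lfloor1/(20\varepsilon)\rfloor$. Then $g\ge5$ and $g\ge1/(24\varepsilon)$. Let $K$ be the least multiple of $2gH$ such that
$$K\ge150\ln(24/\delta)/\varepsilon^2\quad\text{and}\quad K\ge12mS^2/\delta .$$
Let $W=3mK+1$ and $n=\lceil36mKS/\delta\rceil$. Finally let $\gamma_0=1/2$ and $\gamma_1=1/2-1/g$. For $\sigma\in\{0,1\}$, the random formula $F_\sigma$ has three kinds of variables.

1. *Masking variables.* For each $h$ there are $K/H$ blocks of order $k_h$.
2. *Signal variables.* There are $\gamma_\sigma K$ blocks of order 2 and $2(1-\gamma_\sigma)K$ blocks of order 1.
3. *Common variables.* All remaining variables occur in every clause.

The variables receive the names $1,\dots,n$ in uniformly random order. There are at most $3K$ blocks. In both formulas every clause omits exactly
$$\omega=2K+\frac KH\sum_hk_h\le3mK$$
variables, so the numbers $|D_i|$ reveal nothing about $\sigma$.

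The signal variables make $\Pr[F_1]$ noticeably larger than $\Pr[F_0]$. The common variables make it useless to falsify a variable which has not been false in some draw. The masking variables imitate signal variables for varying lengths of time. We shall show that, because of them, an algorithm with $r$ rounds spends only an $O(1/\kappa)$ fraction of its effort usefully.

## 5. An Application to Unions of Boxes

Given $F$, let $D_i'$ be the set of $x\in\{1,\dots,W\}^n$ such that $x_v<W$ for every variable $v$ of $C_i$. These are congruent axis-parallel boxes, and their union has $W^n\Pr[F]$ points.

A draw from $D_i'$ can be simulated by a draw from $C_i$: replace each false value by $W$, and each true value by an independent uniform element of $\{1,\dots,W-1\}$. A test of $D_i'$ is a test of $C_i$. Thus the Lower Bound Theorem holds for unweighted sets which are congruent boxes. The same simulation works for the volume of real boxes with sides $[0,1-\theta]$ and $[0,1]$.

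By comparison, explicitly given boxes in fixed dimension $d$ can be handled in time $O((m+1/\varepsilon^2)\log^{O(d)}m)$ for constant $\delta$ [BLNRW].

## 6. Limitations and Summary

For algorithms using the three operations of [KLM], the cost is now determined up to a constant factor in $m$, $\varepsilon$, $\delta$ and $r$ simultaneously, in the stated ranges. The saving of a factor $m$ achieved by self-adjustment requires $\Theta(\log m)$ rounds.

The lower bound says nothing about algorithms which inspect the clauses. It also uses biased variables in an essential way. If every variable is false with probability $1/2$, then $O(\log(mn/\delta))$ draws from each clause reveal the entire formula with probability $1-\delta$, and no tests are needed.

## Appendix: Proofs of the Theorems

Lemmas 1–3 concern the algorithm of Section 3. Lemmas 4–9 concern the instances of Section 4.

**Lemma 1.** *For fixed checkpoints and guesses, the output of BATCH satisfies*
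$$E[Y]=M(L_J),\qquad \operatorname{Var}[Y]\le\min(L_J,m)\,M(L_J)\,G_{J-1}/T .$$
*Its expected cost is at most*
$$2L_J+2T\sum_{j=1}^JL_j\,q(L_{j-1})/G_{j-1}.$$

*Proof.* The expectation telescopes. Grouping terms by trial writes $Y$ as a sum of independent nonnegative variables, each at most $\min(L_J,m)/N_J$. The variance of such a sum is at most this bound times its mean.

The first trial uses at most $L_J$ tests in all. At most $T/G_{j-1}$ other trials are considered in round $j$. Each uses at most $L_j$ tests in that round, and uses none unless $t>L_{j-1}$. This accounts for half of the stated cost. The other half covers the $N_1\le1+T/G_0$ draws. □

Recall that $b\ge2$ in the algorithm. The definitions give $b\le\beta\le2b$ and $e^\Delta\le\sqrt b$. Since $\sqrt b\le b/\ln b$, it follows that
$$\beta/\Delta\le8\kappa,\qquad \beta^{r-1}\le m,\qquad \beta^r=me^\Delta\le2\kappa m. \tag{1}$$

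Say that the short scout, or a stage of the long scout, *succeeds* if its output lies in $[\frac12M(L),\frac32M(L)]$, where $L$ is its last checkpoint. By Lemma 1 and Chebyshev's inequality, the short scout succeeds with probability at least $0.99$. Its cost is $O(\beta^r)$.

**Lemma 2.** *The long scout uses at most $r/2$ rounds, and $P_I\ge\beta^{r-37}$. All its stages succeed with probability at least $0.99$. The expected costs of the stages, each conditioned on the success of the earlier ones, sum to $O(m)$.*

*Proof.* By (1), $P_I\ge mb^{-36}\ge\beta^{r-37}$. Note that $A_0=M(P_0)$. If $I=0$ there is nothing more to prove. Otherwise $x_I>24\ln b$, so
$$\sum_{i=1}^I\frac1{x_i}\le\frac3{x_I}\le\frac1{8\ln b}<\frac15 .$$
Stage $i$ takes $\lceil4(\ln m-x_i)/x_i\rceil\le4\ln m/x_i$ rounds. The total is at most $r/2$.

Suppose the earlier stages have succeeded. Then $A_{i-1}\le\frac32M(P_i)$, so stage $i$ fails with probability at most $6/(200x_i)$. These bounds sum to less than $0.01$.

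Since $\rho_i\ge2$, the sum of the checkpoints $L_j$ with $L_{j-1}<t$ is at most $2\rho_i\min(t,P_i)$. Hence $\sum_jL_jq(L_{j-1})\le2\rho_iM(P_i)$. Moreover,
$$M(P_i)\le\frac{P_i}{P_{i-1}}M(P_{i-1})\le2e^{x_i/2}A_{i-1}.$$
By Lemma 1, the expected cost of the stage is $O(mx_ie^{-x_i/4})=O(m/x_i)$. The sum over $i$ is $O(m)$. □

Write $M_j=M(\beta^j)$. Say that pilot $j$ *succeeds* if its output is within $\frac12\max(M_j,G_{j-1})$ of $M_j$. Its guesses depend only on the scouts and the earlier pilots. By Lemma 1, it fails with probability at most $1/(100(r-j)^2)$. So all pilots succeed with probability at least $0.98$.

**Lemma 3.** *Let $1\le j\le r$, and suppose that the scouts and pilots $1,\dots,j-1$ succeed. Then $G_{j-1}\le2M$ and*
$$\Lambda_j:=1+\sum_{i=1}^{j-1}\frac{M_i-M_{i-1}}{G_i}\le77.$$

*Proof.* The scouts output at most $\frac32M$. If $G_{i-1}\le2M$, then pilot $i$ outputs at most $M+M$. The first claim follows by induction.

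For $1\le i<j$ we have $G_i\ge M_i/2$, because either $G_{i-1}>M_i$ or pilot $i$ outputs at least $M_i/2$. Divide the sum into three parts. For $i\le r/2$, the short scout gives $G_i\ge\frac12M(\beta^{r/2})$, and these terms telescope to at most 2. For $r/2<i\le r-37$, Lemma 2 gives $G_i\ge\frac12M_{r-37}$, and these terms also total at most 2. There remain at most 36 terms, each at most 2. □

**Proof of the Batched Coverage Algorithm Theorem.** Consider one copy, for the moment with no limit on its cost. It finishes within $r$ rounds.

Since $q$ is nonincreasing and $\beta\ge2$, we have $\beta^iq(\beta^i)\le2(M_i-M_{i-1})$. Under the hypothesis of Lemma 3, the expected cost of pilot $j$ is therefore $O((r-j)^2\beta^{j+1}\Lambda_j)$. These bounds sum to $O(\beta^r)$.

In the main run, $E[L_1]\le\beta/\Delta$. For $1\le i<r$, substituting $x=\beta^ie^{-u}$ gives
$$E[L_{i+1}q(L_i)]=\frac\beta\Delta\int_{\beta^ie^{-\Delta}}^{\beta^i}q(x)\,dx\le\frac\beta\Delta(M_i-M_{i-1}).$$
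The guesses are independent of $u$. Suppose that all auxiliary runs succeed. By Lemmas 1 and 3 and by (1), the main run has expected cost $O(\kappa m/\varepsilon^2)$. Its last checkpoint is at least $m$. So its output $Y$ has mean $M$ and variance at most $\varepsilon^2M^2/100$, and it has relative error at most $\varepsilon$ with probability at least $0.99$.

The auxiliary runs all succeed with probability at least $0.96$. The total cost, multiplied by the indicator of this event, has expectation $O(\kappa m/\varepsilon^2)$. By Markov's inequality we can choose $C$ so that abandonment adds at most $0.05$ to the failure probability. Each copy is then accurate with probability at least $0.9$, and the usual Chernoff bound for the median completes the proof. □

We turn to the lower bound, where $r$ is unrestricted. Put $z=\theta/(1-\theta)=1/(3mK)$. Call a set $Z$ of variables *feasible* if their patterns have a common element. The empty set is feasible. Then
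$$\Pr[F]=(1-\theta)^n\,\Phi(F),\qquad \Phi(F)=\sum_{Z\text{ feasible}}z^{|Z|}.$$
A feasible set contains no common variable, so $1\le\Phi\le(1+z)^{3mK}\le e$. Let $\varphi_\sigma=E[\Phi(F_\sigma)]$.

**Lemma 4.** *We have $\varphi_1\ge(1+2.4\varepsilon)\varphi_0$. For each $\sigma$, the value $\Phi(F_\sigma)$ is within $\varepsilon\varphi_\sigma/10$ of $\varphi_\sigma$ with probability at least $1-\delta/12$.*

*Proof.* Up to the naming of variables, $F_1$ can be generated from $F_0$ by splitting $K/g$ signal blocks of order 2. Each variable $v$ of such a block, with pattern $\{i,j\}$, is replaced by variables $v',v''$ with patterns $\{i\},\{j\}$, and one common variable is deleted.

A feasible set containing $v$ stays feasible when $v$ is replaced by a suitable one of $v',v''$. This gives a size-preserving injection from the old feasible sets to the new ones, and it misses one of $\{v'\},\{v''\}$. So each of the $mK/g$ splittings increases $\Phi$ by at least $z$. Therefore
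$$\varphi_1\ge\varphi_0+\frac1{3g}\ge\Big(1+\frac{20\varepsilon}{3e}\Big)\varphi_0\ge(1+2.4\varepsilon)\varphi_0 .$$

McDiarmid's inequality [Mc] says that if changing the $i$th of several independent inputs changes a function by at most $d_i$, then the function deviates from its mean by $a$ or more with probability at most $2\exp(-2a^2/\sum d_i^2)$. Changing one block changes $\Phi$ by at most $mze<1/K$, and there are at most $3K$ blocks. With $a=\varepsilon/10$, the bound is $2\exp(-\varepsilon^2K/150)\le\delta/12$. □

Fix an $r$-round algorithm of cost at most $S$ which makes at most $Q$ tests. We may assume that it respects these limits whatever answers it receives.

We replace $F_\sigma$ by an *ideal experiment*. There is a supply of $S\omega$ independent *tokens*, with distinct random names in $\{1,\dots,n\}$. For each $h$, a token is a masking token of order $k_h$ with probability $Kk_h/(H\omega)$. With the remaining probability
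$$\lambda=2K/\omega$$
it is a signal token. A signal token has order 2 with probability $\gamma_\sigma$, and order 1 otherwise. A token $\tau$ of order $k$ has a uniformly random set $R_\tau$ of $k-1$ nonzero *offsets* in $\mathbb Z_m$. The operations are answered as follows.

- A draw from $C_i$ issues the next $B$ tokens, where $B$ is binomial with parameters $\omega,\theta$. Their names are the false variables of the assignment. Each such token $\tau$ receives the *home* $i$ and the pattern $i+(\{0\}\cup R_\tau)$.
- A test of $C_j$ is answered "yes" exactly when every false variable is an issued token whose pattern contains $j$.

**Lemma 5.** *The distributions of the algorithm's output on $F_\sigma$ and in the corresponding ideal experiment differ by at most $\delta/6$ in total variation.*

*Proof.* Call a name *unseen* if it has not been false in any draw. First alter the real experiment by answering "no" to every test which falsifies an unseen name. In the altered experiment, given the history, the unseen names are assigned uniformly to the remaining variables. An altered answer can be wrong only if the smallest unseen false name belongs to a block. This has probability at most $3mK/n$. Thus the alteration matters with probability at most $3mKS/n\le\delta/12$.

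A real draw from $C_i$ falsifies a uniformly random $B$-subset of the $\omega$ variables omitted by $C_i$. Generate this subset by $B$ independent uniform picks, resampling if a variable is repeated. A pick chooses a block, each block of order $k$ having probability $k/\omega$. It then chooses a uniform element $p$ of that block's set $V$, and takes the variable with pattern $i+(V-p)$.

The choice of block has the distribution prescribed for the kind and order of a token, whatever $i$ is. The set $V-p$ is a uniform $k$-set containing 0, and different blocks give independent sets. Hence the altered and ideal experiments can be coupled to agree until two picks fall in the same block. Since $\omega\theta\le1$, the expected number of pairs of picks in $S$ draws is at most $S^2$. Each pair falls in one block with probability at most $m/K$. So the coupling fails with probability at most $mS^2/K\le\delta/12$. □

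A test may involve many tokens. For the analysis, we break tests into smaller steps. A test which falsifies an unissued name needs no steps. Process the other tests of a batch in a fixed order. For a test of $C_j$, examine its false tokens in order of issue, and stop at the first whose pattern omits $j$.

Examining a token $\tau$ with home $i\ne j$ asks whether $j-i\in R_\tau$. The first time this question is asked, for a given token and offset, we call it a *probe*. Its outcome is a *hit* if the answer is yes, and a *miss* otherwise. Let $X_\tau$ be the number of probes of $\tau$. In Lemmas 6 and 8, expectations refer to the ideal experiment with $\sigma=0$.

**Lemma 6.** $E[\sum_\tau X_\tau]\le2Q$.

*Proof.* Each test produces at most one miss. Every order $k$ satisfies $k-1\le m/16\le(m-1)/15$.

Call a probe *early* if its token has previously been probed at most $(m-1)/2$ times. Given the orders and all previous outcomes, an early probe hits with probability at most $2(k-1)/(m-1)\le2/15$. If $\tau$ has any other probes, then $X_\tau>(m-1)/2$, and those probes include at most $k-1\le2X_\tau/15$ hits. Thus $E[\sum X_\tau]\le Q+\frac4{15}E[\sum X_\tau]$. The sum is bounded, so the lemma follows. □

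For $0\le L\le m-1$, let $\psi(L)$ be the probability that a token is a masking token whose offsets avoid a given set of $L$ nonzero residues.

**Lemma 7.** *For all integers $0=L_0\le L_1\le\dots\le L_r\le m-1$,*
$$\sum_{j=1}^r(L_j-L_{j-1})\,\psi(L_{j-1})\ge\lambda\kappa L_r/800.$$

*Proof.* If $L\le\ell_h$, the offsets of a token of order $k_h$ meet the given set with probability at most $L(k_h-1)/(m-1)\le\frac12$. A token is a masking token of scale $\ell_h$ with probability $\lambda k_h/(2H)$. Hence
$$\psi(L)\ge\frac{\lambda m}{64H\ell_h}\qquad\text{whenever }L\le\ell_h. \tag{2}$$

Suppose first that $r^2\ge\ln m$, so that $\kappa\le2r(b-1)/\ln m$. Some scale lies between $L$ and $2(L+1)$, and so $\psi(L)\ge\lambda m/(128H(L+1))$. By the inequality of arithmetic and geometric means, followed by concavity,
$$\sum_{j=1}^r\Big(\frac{L_j+1}{L_{j-1}+1}-1\Big)\ge r\big((L_r+1)^{1/r}-1\big)\ge\frac{r(b-1)L_r}{m-1}.$$
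The sum in the lemma is therefore at least $\lambda r(b-1)L_r/(384\ln m)\ge\lambda\kappa L_r/768$.

Now suppose that $r^2<\ln m$, so that $\kappa\le2(b-1)/r$. We may assume $L_r>0$. Put $\alpha=L_r/m$, and let $j$ be the first index with $L_j\ge\alpha b^j$. Then $1\le j\le r$, and $L_{j-1}<\alpha b^{j-1}\le b^{j-1}$. By (2), the $j$th term alone is at least
$$\alpha b^{j-1}(b-1)\cdot\frac{\lambda m}{64rb^{j-1}}=\frac{\lambda(b-1)L_r}{64r}\ge\frac{\lambda\kappa L_r}{128}.\qquad\square$$

Call a probe *informative* if its token is a signal token which has had no earlier hit.

**Lemma 8.** *The expected number of informative probes is at most $1600Q/\kappa$.*

*Proof.* Fix a token $\tau$. Condition on all randomness, including that of the algorithm, except the kind, order and offsets of $\tau$. The *reference run* is the execution in which $R_\tau$ is empty. Let $L_j$ be the number of probes of $\tau$ during the first $j$ rounds of the reference run.

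The actual run agrees with the reference run until a probe of $\tau$ hits. So $\tau$ has at most $L_r$ informative probes, and it has none unless it is a signal token. Their conditional expected number is at most $\lambda L_r$.

With probability at least $\psi(L_{j-1})$, the set $R_\tau$ avoids the offsets probed in the first $j-1$ rounds of the reference run. In that event, the algorithm submits the same $j$th batch in both runs. Whether a test in this batch examines $\tau$ depends only on the other tokens. So $\tau$ receives exactly $L_j-L_{j-1}$ probes in round $j$, whatever their outcomes. By Lemma 7, the conditional expectation of $X_\tau$ is at least $\lambda\kappa L_r/800$.

Thus the expected number of informative probes of $\tau$ is at most $800E[X_\tau]/\kappa$. Sum over $\tau$ and apply Lemma 6. □

The last lemma uses two standard properties of relative entropy [CT]. It obeys the chain rule, and it does not increase when the same function is applied to both random objects.

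**Lemma 9.** *The relative entropy of the output in ideal experiment 0, with respect to the output in ideal experiment 1, is $O(\varepsilon^2Q/(\kappa m))$.*

*Proof.* Condition on the algorithm's random choices, the binomial variables, the names, which tokens are signal tokens, and the orders and offsets of all masking tokens. These data have the same distribution in both experiments. The output is now determined by the successive outcomes of the informative probes, since a signal token which has hit must miss thereafter.

The signal tokens remain independent given the outcomes so far. After $a\le m-2$ misses, the next probe of a signal token hits with probability $f(\gamma_\sigma)$, where
$$f(\gamma)=\frac{\gamma}{m-1-\gamma a}.$$
For $\frac14\le\gamma\le\frac12$,
$$\frac1{4(m-1)}\le f(\gamma)\le\frac12,\qquad 0\le f'(\gamma)\le\frac4{m-1}.$$
The relative entropy between bits of means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. So each informative probe contributes at most $128/(g^2(m-1))$. By the chain rule and Lemma 8, the total is at most
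$$\frac{128}{g^2(m-1)}\cdot\frac{1600Q}\kappa .$$
Finally, $1/g\le24\varepsilon$. □

**Proof of the Lower Bound Theorem.** Suppose the algorithm is an $\varepsilon,\delta$ approximation algorithm. For $\varepsilon\le1/100$, Lemma 4 gives
$$(1+\varepsilon)(1+\varepsilon/10)\varphi_0<(1-\varepsilon)(1-\varepsilon/10)\varphi_1 .$$
Divide the output by $(1-\theta)^n$ and compare it with a fixed number between these two quantities. By Lemma 4, this identifies $\sigma$ on input $F_\sigma$ with error probability at most $\delta+\delta/12$. By Lemma 5, it identifies $\sigma$ in each ideal experiment with error probability at most $\delta'=5\delta/4\le5/12$.

The relative entropy between the two ideal outputs is consequently at least
$$(1-2\delta')\ln\frac{1-\delta'}{\delta'}\ge\frac16\ln\frac7{15\delta}\ge\frac1{20}\ln\frac1\delta .$$
Comparison with Lemma 9 gives $Q\ge c\kappa m\ln(1/\delta)/\varepsilon^2$. The parameters $n$ and $W$ chosen in Section 4 have the required polynomial size. □

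## References

[BHS] P. Burkhardt, D. G. Harris, and K. T. Schmitt, Scalable algorithms for approximate DNF model counting, arXiv:2601.10511, 2026.

[BLNRW] K. Bringmann, K. G. Larsen, A. Nusser, E. Rotenberg, and Y. Wang, Approximating Klee's measure problem and a lower bound for union volume estimation, arXiv:2410.00996, 2024.

[CKNY] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, Incremental medians via online bidding, *Algorithmica* **50** (2008), 455–478.

[CT] T. M. Cover and J. A. Thomas, "Elements of Information Theory," 2nd ed., Wiley, 2006.

[FGZ] B. Fu, P. Gu, and Y. Zhao, Approximate set union via approximate randomization, arXiv:1802.06204, 2018.

[Gi] M. B. Giles, Multilevel Monte Carlo path simulation, *Oper. Res.* **56** (2008), 607–617.

[KL] R. M. Karp and M. Luby, Monte-Carlo algorithms for enumeration and reliability problems, in "Proceedings 24th IEEE Symposium on Foundations of Computer Science," 1983, pp. 56–64.

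[KLM] R. M. Karp, M. Luby, and N. Madras, Monte-Carlo approximation algorithms for enumeration problems, *J. Algorithms* **10** (1989), 429–448.

[LV] J. C. H. Lee and P. Valiant, Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins, arXiv:1904.09228, 2019.

[Mc] C. McDiarmid, On the method of bounded differences, in "Surveys in Combinatorics," Cambridge Univ. Press, 1989, pp. 148–188.
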